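\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\FT}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\textbf{Optimal Cutoff Estimation under Scale Mixtures of Skew-Normal
Distributions with Unknown Mixing Laws: Exact Local Minimax Theory and a
$\log n$ versus $\log\log n$ Dichotomy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scale mixtures of skew-normal (SMSN) distributions are used to choose diagnostic
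cutoffs for skewed, heavy-tailed biomarkers. Existing inference for the cutoff
places the mixing distribution in a known parametric family. We determine the
precision that can be achieved when the mixing distributions of both groups are
completely unknown.

We assume non-zero slants and a unique, interior, non-degenerate optimal cutoff
that differs from the two location parameters. Neither moments nor a monotone
likelihood ratio are required. A group of size $n$ contributes a variance of order
$(\log n)/n$ if the cutoff lies on the long-tailed side of its location, and of
order $(\log\log n)/n$ if it lies on the short-tailed side. We find both constants,
construct an asymptotically normal estimator that attains them locally uniformly,
and prove a matching local minimax lower bound. On the short side, the efficient
estimator uses observations from the opposite tail, and its leading variance comes
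from a mirror image of the cutoff.

We also treat a compact interval of cost--prevalence ratios on which these
assumptions hold. Estimating all the corresponding cutoffs simultaneously
multiplies the optimal standard error by $(1+o(1))\sqrt{2\log\log n}$, and this
factor is sharp. The lower bounds hold under arbitrarily small contamination of
the mixing laws, including those of skew-normal and skew-$t$ models.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A continuous biomarker becomes a diagnostic test only when a threshold is attached
to it. That threshold is estimated from finitely many healthy and diseased
individuals and then applied to many more, so its uncertainty matters. A reported
standard error, however, reflects the model as well as the data. If the tails of
the biomarker were specified for convenience, one needs to know how much of the
reported precision is due to that choice.

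The threshold that minimises expected misclassification cost is a point at which
the slope of the receiver operating characteristic (ROC) curve equals the
cost--prevalence ratio \citep{metz}. Unit ratio gives the cutoff of \citet{youden}.
Since this slope is a ratio of densities, the threshold is hard to estimate without
structure. The empirical Youden cutoff converges at rate $n^{-1/3}$ \citep{hsieh}.
The rate $n^{-1/2}$ is available when the ratio of the densities has a known
parametric form \citep{yuan}.

The scale mixtures of skew-normal (SMSN) distributions \citep{azzalini,branco}
describe each group by a location $\xi$, a slant $\alpha$ and a mixing law $H$.
\citet{depaula} recently developed cutoff inference in this family. For regular
parametric submodels, such as the skew-normal and the skew-$t$, and under a
monotone likelihood ratio, they proved root-$n$ asymptotic normality and
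identified the slope of the estimating equation as a measure of stability. In
their application the form of $H$ is selected from two candidates. In other
contexts, SMSN models with unspecified $H$ have been fitted by nonparametric
maximum likelihood, with results on identifiability and consistency
\citep{leeseo,oh}. We know of no efficiency theory for the cutoff, or for the
density at a point, when $H$ is unspecified. This paper supplies one in three steps.

\smallskip
First, we show that the long-tailed side of an SMSN density determines its
short-tailed side through an Abel-type operator that does not involve $H$. From
this identity we deduce that $(\xi,\alpha)$ can be estimated at the root-$n$ rate
whenever $\alpha\ne0$, for every mixing law.

\smallskip
Second, we find the exact local minimax precision of the cutoff $c$. We assume
that it is a unique, interior, non-degenerate minimiser of the risk, that
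$\alpha(c-\xi)\ne0$ in both groups, and that the logarithms of the two sample sizes
are comparable. With $\rho=\sqrt{1+\alpha^2}$, a group with density $f$ and size
$n$ enters the efficient variance through
\begin{equation}
\label{eq:v}
v(c)=
\begin{cases}
\dfrac{2f(c)}{\pi^2|c-\xi|}\,\dfrac{\log n}{n}, & \alpha(c-\xi)>0,\\[3ex]
\dfrac{\rho\, f\bigl(\xi-\rho(c-\xi)\bigr)}{2\pi^2\alpha^2|c-\xi|}\,
\dfrac{\log\log n}{n}, & \alpha(c-\xi)<0.
\end{cases}
\end{equation}
One estimator attains this variance without knowing $\xi$, $\alpha$, $H$ or which
case applies (Theorem~\ref{thm:upper}). No estimator does better in the local
minimax sense, even if the locations and slants are known
(Theorem~\ref{thm:lower}).

\smallskip
Third, since costs and prevalences are rarely known exactly, we estimate the cutoff
over a whole interval of cost--prevalence ratios on which the same assumptions
hold. The two theorems show that the optimal maximal standardised error is
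$(1+o(1))\sqrt{2\log\log n}$. For groups of comparable size, the simultaneous rate
is thus $(\log\log n)/\sqrt n$ if the cutoffs lie on the short side of both groups,
and $\sqrt{\log n\,\log\log n/n}$ otherwise.

\smallskip
Several ingredients have precedents. The first line of \eqref{eq:v} has the form
found for analytic densities by \citet{gl96}; see also \citet{belitser}. On the
long side we use their method of frequency truncation, after a logarithmic change
of variable. An inverse square-root kernel also produces a logarithmically
divergent variance in Wicksell's problem \citep{gj,gl98}. The order
$(\log\log n)/n$ appears as an upper bound for borderline linear functionals in
deconvolution with known noise \citep[Table~1]{bc}. Exact sup-norm constants for
H\"older densities are due to \citet{kn}. What is new here is that the SMSN
constraint makes a density value, and hence a cutoff, a borderline functional on
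exactly one side of the location. We obtain the sharp pointwise and simultaneous
constants within the mixture family, with the operator itself unknown.

Section~\ref{sec:smsn} develops the structure of the family, and
Section~\ref{sec:setup} fixes the decision problem. Section~\ref{sec:density}
treats the density of one group. Section~\ref{sec:cutoff} proves the main theorems,
and Section~\ref{sec:conclusions} discusses their scope.

\section{Scale mixtures of skew-normal distributions}
\label{sec:smsn}

\subsection{Definition and reflection identity}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.
Let $\mathcal T$ be the set of triples $\vartheta=(\xi,\alpha,H)$, where
$\xi,\alpha\in\R$ and $H$ is any probability measure on $(0,\infty)$. With weak
convergence for $H$, this is a separable metrisable space. Write $F=F_\vartheta$
for the distribution function of
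\[
X=\xi+U^{-1/2}W,
\]
where $U\sim H$ is independent of $W$, and $W$ has density $2\phi(w)\Phi(\alpha w)$.
The usual scale parameter is absorbed into $H$. For $x\neq\xi$ the density of $X$ is
\[
f(x)=\int 2\sqrt u\,\phi\bigl(\sqrt u(x-\xi)\bigr)
\Phi\bigl(\alpha\sqrt u(x-\xi)\bigr)\,dH(u).
\]
The function $F$ is continuous and strictly increasing, and
$F(\xi)=\frac12-\frac1\pi\arctan\alpha$.

A point $x$ is on the \emph{long side} if $\alpha(x-\xi)>0$ and on the
\emph{short side} if $\alpha(x-\xi)<0$. Since $-X$ has parameter $(-\xi,-\alpha,H)$,
we may take $\alpha\ge0$ in proofs that concern one group. For $z>0$ put
\[
f_\pm(z)=f(\xi\pm z),\qquad \bar G(z)=P(|X-\xi|>z).
\]
For $\alpha\ge0$ define
\[
r_\alpha(t)=\Bigl(1+\frac{\alpha^2}{\sin^2t}\Bigr)^{1/2},\qquad
K_\alpha g(z)=\frac1\pi\int_0^{\pi/2}g\bigl(zr_\alpha(t)\bigr)\,dt .
\]
As $r_\alpha\ge\rho\ge1$, the operator $K_\alpha$ acts on bounded functions on any
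half-line $[z_0,\infty)$, $z_0>0$, with norm $1/2$. Throughout, $C$ denotes a
constant whose value may change.

\begin{lemma}[\textbf{Reflection identity}]
\label{lem:reflection}
For $\alpha\ge0$, every $H$ and every $z>0$,
\begin{gather}
f_-=K_\alpha(f_++f_-)=\sum_{j\ge1}K_\alpha^jf_+,\label{eq:reflection}\\
F(\xi-z)=\frac1\pi\int_0^{\pi/2}
\frac{\bar G(zr_\alpha(t))}{r_\alpha(t)}\,dt.\label{eq:reflection-cdf}
\end{gather}
\end{lemma}

\begin{proof}
The formula of \citet{craig} states that
\begin{equation}
\label{eq:craig}
\Phi(-x)=\frac1\pi\int_0^{\pi/2}\exp\Bigl(-\frac{x^2}{2\sin^2t}\Bigr)dt,
\qquad x\ge0.
\end{equation}
Hence $\phi(z)\Phi(-\alpha z)=K_\alpha\phi(z)$. Since
\begin{equation}
\label{eq:folded}
f_+(z)+f_-(z)=\int2\sqrt u\,\phi(\sqrt u z)\,dH(u)\le C/z,
\end{equation}
rescaling and mixing give the first equality in \eqref{eq:reflection}. Iterating
it gives the second, and integrating it over $(z,\infty)$ gives
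\eqref{eq:reflection-cdf}.
\end{proof}

\subsection{Smoothness away from the location}

We use the Fourier transform $\FT p(\tau)=\int e^{i\tau y}p(y)\,dy$.

\begin{lemma}[\textbf{Uniform analytic bounds}]
\label{lem:analytic}
The following hold with constants independent of $\vartheta$.
\begin{enumerate}
\item For $j\ge0$, $|f_\pm^{(j)}(z)|\le C_jz^{-j-1}$. If $\vartheta_n\to\vartheta$,
then $F_{\vartheta_n}\to F_\vartheta$ uniformly, and all derivatives converge
locally uniformly on $\R\setminus\{\xi\}$.
\item For every $\eta\ge0$, the function $p_\eta(y)=e^yf_+(\eta+e^y)$ satisfies
\[
|\FT p_\eta(\tau)|\le C(1+|\tau|)^{1/2}e^{-\pi|\tau|/4}.
\]
In particular, $p_\eta$ and $p_\eta'$ are bounded by an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Formula \eqref{eq:craig} continues analytically to $|\arg x|<\pi/4$, where it gives
$|\Phi(\pm x)|\le3/2$. Thus $f_\pm$ extend holomorphically to this sector, and for
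$|\arg w|\le\beta<\pi/4$,
\begin{equation}
\label{eq:sector}
|f_\pm(w)|\le3\int\sqrt u\,\phi\bigl(|w|\sqrt{u\cos2\beta}\bigr)\,dH(u)
\le\frac{C}{|w|\sqrt{\cos2\beta}}.
\end{equation}
Cauchy's estimates give the derivative bounds. If $\vartheta_n\to\vartheta$, the
stochastic representation gives convergence in law, which is uniform because
$F_\vartheta$ is continuous. The derivatives then converge by the
Arzel\`a--Ascoli theorem.

For $|s|\le\beta$, the point $w=\eta+e^{y+is}$ has $|\arg w|\le\beta$ and
$|w|\ge e^y$. By \eqref{eq:sector},
\[
|p_\eta(y+is)|\le3\int e^y\sqrt u\,\phi\bigl(e^y\sqrt{u\cos2\beta}\bigr)\,dH(u).
\]
The right side tends to zero as $y\to\pm\infty$, and its integral in $y$ is
$3/(2\sqrt{\cos2\beta})$. Shifting the contour gives
$|\FT p_\eta(\tau)|\le3e^{-\beta|\tau|}/(2\sqrt{\cos2\beta})$. Take
$\beta=\pi/4-1/(2+|\tau|)$.
\end{proof}

\subsection{Identifiability and stability of location and slant}

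The operator in Lemma~\ref{lem:reflection} can be used only if $\xi$ and $\alpha$
are estimated accurately. The identity itself makes this possible.

\begin{proposition}[\textbf{Lipschitz stability for every mixing law}]
\label{prop:stability}
\leavevmode
\begin{enumerate}
\item The map $\vartheta\mapsto F_\vartheta$ is injective, and
$\|F_{\vartheta_n}-F_\vartheta\|_\infty\to0$ implies $\vartheta_n\to\vartheta$.
\item If $\alpha\ne0$, there are a neighbourhood of $\vartheta$ and a constant $C$
such that, for all $\vartheta',\vartheta''$ in it,
\[
|\xi'-\xi''|+|\alpha'-\alpha''|\le C\|F_{\vartheta'}-F_{\vartheta''}\|_\infty .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Injectivity.}
Suppose that $F_\vartheta=F_{\vartheta'}=F$ and $\alpha\ne\alpha'$. After reflecting
and relabelling if necessary, $\alpha>\alpha_*:=\max(\alpha',0)$. Let
$\bar G_*(z)=P(|X-\xi'|>z)$. Then
\[
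F(\xi'-z)\ge\frac1\pi\int_0^{\pi/2}
\frac{\bar G_*(zr_{\alpha_*}(t))}{r_{\alpha_*}(t)}\,dt .
\]
For $\alpha'\ge0$ this is \eqref{eq:reflection-cdf}. For $\alpha'<0$ it says that
the left tail carries at least half of $\bar G_*(z)$.

Define $\lambda>1$ by $\lambda^4=(1+\alpha^2)/(1+\alpha_*^2)$. Then
$r_\alpha\ge\lambda^2r_{\alpha_*}$, and $\bar G(\lambda y)\le\bar G_*(y)$ for all
large $y$. By \eqref{eq:reflection-cdf}, it follows that
$F(\xi-z)\le F(\xi'-\lambda z)$ for large $z$. This contradicts the strict
monotonicity of $F$, so $\alpha=\alpha'$. Now $F(\xi)=F(\xi')$, whence $\xi=\xi'$.
Finally, \eqref{eq:folded} and uniqueness of Laplace transforms give $H=H'$.

\medskip\noindent\textit{Continuity of the inverse.}
Let $X_n=\xi_n+S_nW_n$, with $S_n=U_n^{-1/2}$, converge in law to $F_\vartheta$. The
density of $W_n$ is at most one, so $P(|X_n|\le x)\le\E\min(1,2x/S_n)$. Hence $S_n$
is tight in $[0,\infty)$. Since $|W_n|$ is half-normal, $\xi_n$ is bounded.

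Consider a subsequence along which $\xi_n$ converges, $\alpha_n$ converges in
$[-\infty,\infty]$, and $S_n$ converges in law. The limit of $S_n$ has no mass at
zero, because $F_\vartheta$ has no atom. The limit of $\alpha_n$ is finite, because
$F_\vartheta$ is not supported on a half-line. The limiting parameter therefore
lies in $\mathcal T$, and it equals $\vartheta$ by injectivity.

\medskip\noindent\textit{Lipschitz bound.}
Take $\alpha>0$. For fixed $z>0$, set
\[
\Psi_z(\xi'',\alpha'';F)=F(\xi''-z)-\frac1\pi\int_0^{\pi/2}
\frac{1-F(\xi''+zr_{\alpha''})+F(\xi''-zr_{\alpha''})}{r_{\alpha''}}\,dt .
\]
By \eqref{eq:reflection-cdf}, this vanishes when $F=F_{\vartheta''}$. Therefore
\begin{equation}
\label{eq:psi-bound}
|\Psi_z(\xi'',\alpha'';F_{\vartheta'})|\le2\|F_{\vartheta'}-F_{\vartheta''}\|_\infty .
\end{equation}
We have $|\partial_\alpha^j\log r_\alpha|\le C\alpha^{-j}$ for $j=1,2$. Together
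with Lemma~\ref{lem:analytic}(1), this bounds the second derivatives of
$\Psi_z(\cdot,\cdot\,;F_{\vartheta'})$ near $(\xi,\alpha)$, uniformly for
$\vartheta'$ near $\vartheta$. The gradient at $(\xi',\alpha')$ is $(D_1(z),D_2(z))$
evaluated at $\vartheta'$, where
\[
D_1(z)=f_-(z)+\frac1\pi\int_0^{\pi/2}\frac{(f_+-f_-)(zr_\alpha)}{r_\alpha}\,dt,
\qquad
D_2(z)=\frac1{\pi\rho^2}\int e^{-u\rho^2z^2/2}\,dH(u).
\]
To obtain $D_2$, differentiate \eqref{eq:reflection-cdf} in $\alpha$. Since $\bar G$
does not depend on $\alpha$, this gives $D_2(z)=-\partial_\alpha F_\vartheta(\xi-z)$,
which is the displayed integral. Both $D_1(z)$ and $D_2(z)$ are continuous in
$\vartheta$.

From $f_+\ge f_->0$, identity \eqref{eq:reflection} and the inequality
$\Phi(-x)\le\phi(x)/x$, we get
\[
0<D_1(z)\le2f_-(z)\le\frac{2\rho^2}{\alpha z}\,D_2(z).
\]
The ratio $D_1/D_2$ is positive and tends to zero at infinity, so it is not
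constant. Choose $z_1,z_2$ at which it takes different values. The matrix
$(D_j(z_i))$ then has a bounded inverse near $\vartheta$. Taylor expansion of the
left side of \eqref{eq:psi-bound} about $(\xi',\alpha')$, at $z_1$ and $z_2$, proves
the claim.
\end{proof}

\subsection{The reflection identity in the frequency domain}

Let $\alpha>0$. If a function $g$ is represented by $y\mapsto e^yg(e^y)$, then
$K_\alpha$ multiplies its Fourier transform by
\[
M_\alpha(\tau)=\frac1\pi\int_0^{\pi/2}r_\alpha(t)^{-1-i\tau}\,dt,
\qquad |M_\alpha|\le\tfrac12 .
\]
Put $p_\pm(y)=e^yf_\pm(e^y)$. Identity \eqref{eq:reflection} becomes
\begin{equation}
\label{eq:multiplier}
\FT p_-=\mu_\alpha\,\FT p_+,\qquad \mu_\alpha=\frac{M_\alpha}{1-M_\alpha}.
\end{equation}
We also write $\nu_\alpha(\tau)=\rho^{i\tau}\mu_\alpha(\tau)$.

\begin{lemma}[\textbf{Gain of half a derivative}]
\label{lem:multiplier}
Uniformly for $\alpha$ in compact subsets of $(0,\infty)$, the functions
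$M_\alpha,\mu_\alpha,\nu_\alpha$ and each of their derivatives are bounded.
Moreover, for $|\tau|\ge1$,
\begin{gather*}
|\nu_\alpha(\tau)|^2=\frac1{2\pi\alpha^2|\tau|}+O(|\tau|^{-3/2}),\\
|\nu_\alpha'(\tau)|=O(|\tau|^{-1}),\qquad
|\mu_\alpha(\tau)|+|\mu_\alpha'(\tau)|=O(|\tau|^{-1/2}).
\end{gather*}
\end{lemma}

\begin{proof}
The substitution $r_\alpha(t)=\rho e^s$ gives
\[
\tilde M(\tau):=\rho^{i\tau}M_\alpha(\tau)=\int_0^\infty e^{-i\tau s}k(s)\,ds,
\qquad
k(s)=\frac{\alpha e^s}{\pi(\rho^2e^{2s}-1)\sqrt{e^{2s}-1}} .
\]
All moments of $k$ are finite, which proves the boundedness assertions. The
functions $k(s)-e^{-s}/(\pi\alpha\sqrt{2s})$ and $sk(s)$ are integrable and of
bounded variation on $(0,\infty)$. Hence
\[
\tilde M(\tau)=\frac{(1+i\tau)^{-1/2}}{\sqrt{2\pi}\,\alpha}+O(|\tau|^{-1}),
\qquad \tilde M'(\tau)=O(|\tau|^{-1}).
\]
In particular, $|M_\alpha|+|M_\alpha'|=O(|\tau|^{-1/2})$. The remaining claims
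follow from $\nu_\alpha=\tilde M/(1-M_\alpha)$ and
$\nu_\alpha'=\tilde M'/(1-M_\alpha)+\tilde MM_\alpha'/(1-M_\alpha)^2$.
\end{proof}

\section{Diagnostic model and notation}
\label{sec:setup}

\subsection{Misclassification risk}

We observe independent i.i.d.\ samples $X_{k1},\dots,X_{kn_k}$ from the
non-diseased ($k=0$) and diseased ($k=1$) populations. Their distribution functions
and densities are $F_k$ and $f_k$, with joint parameter
$\theta=(\vartheta_0,\vartheta_1)\in\mathcal T^2$. Throughout, the sample sizes satisfy
\begin{equation}
\label{eq:sizes}
n=n_0+n_1\to\infty,\qquad \liminf\frac{\log\min(n_0,n_1)}{\log n}>0.
\end{equation}

An individual is declared positive when the marker exceeds $c\in\mathcal C=[a,b]$.
Given prevalences $\pi_0,\pi_1$ and costs $\lambda_0,\lambda_1$ of false positives
and false negatives, put $\gamma=\lambda_0\pi_0/(\lambda_1\pi_1)$. After division by
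$\lambda_1\pi_1$, the risk and its derivative are
\[
R_\gamma(c;\theta)=F_1(c)+\gamma\{1-F_0(c)\},\qquad
\varphi_\gamma(c;\theta)=f_1(c)-\gamma f_0(c).
\]
The optimal cutoff $c_\gamma=c_\gamma(\theta)$ is the smallest minimiser of
$R_\gamma(\cdot\,;\theta)$ over $\mathcal C$.

\subsection{Regularity conditions}

Let $\G\subset(0,\infty)$ be a compact interval, possibly a single point. We call
$\theta$ \emph{regular on $\G$} if, for every $\gamma\in\G$:
\begin{itemize}
\item[(i)] $c_\gamma$ is the only minimiser, and it lies in $(a,b)$;
\item[(ii)] $\alpha_k(c_\gamma-\xi_k)\ne0$ for $k=0,1$;
\item[(iii)] $\varphi_\gamma'(c_\gamma;\theta)>0$, where the prime denotes
differentiation in $c$.
\end{itemize}

\begin{lemma}[\textbf{Local regularity of the cutoff}]
\label{lem:regular}
Let $\theta$ be regular on $\G$. There is a compact interval
$J\subset(a,b)\setminus\{\xi_0,\xi_1\}$, containing every $c_\gamma(\theta)$ in its
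interior, with the following property. Every $\theta'$ near $\theta$ is regular on
$\G$, its likelihood ratio $\Lambda=f_1/f_0$ satisfies $\Lambda'\ge1/C$ on $J$, and
$c_\gamma(\theta')$ is the unique solution of $\Lambda=\gamma$ in $J$. Moreover,
$c_\gamma(\theta')\to c_\gamma(\theta)$ uniformly on $\G$ as $\theta'\to\theta$.
\end{lemma}

\begin{proof}
If $\theta_j\to\theta$ and $\gamma_j\to\gamma\in\G$, the risks converge uniformly
in $c$. By (i), any minimisers converge to $c_\gamma(\theta)$. Thus
$\gamma\mapsto c_\gamma(\theta)$ is continuous, and minimisers converge uniformly
on $\G$ as $\theta'\to\theta$. The cutoffs of $\theta$ form a compact interval
which avoids $\xi_0,\xi_1$, and
$\Lambda'(c_\gamma)=\varphi_\gamma'(c_\gamma)/f_0(c_\gamma)>0$. Enlarge this interval
slightly to obtain $J$, and apply Lemma~\ref{lem:analytic}(1) and the first-order
condition.
\end{proof}

Let $v_k(c)$ be the quantity \eqref{eq:v} for parameter $\vartheta_k$ and sample
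size $n_k$. For regular $\theta$, define
\begin{equation}
\label{eq:sigma}
s_n^2(\gamma)=\gamma^2v_0(c_\gamma)+v_1(c_\gamma),\qquad
\sigma_n(\gamma)=\sigma_n(\gamma;\theta)
=\frac{s_n(\gamma)}{\varphi_\gamma'(c_\gamma;\theta)} .
\end{equation}
By Lemmas~\ref{lem:analytic} and~\ref{lem:regular},
\begin{equation}
\label{eq:sigma-cont}
\sigma_n(\gamma;\theta')/\sigma_n(\gamma;\theta)\to1
\quad\text{as }\theta'\to\theta,
\end{equation}
uniformly in $\gamma\in\G$ and in large $n$.

\section{Semiparametric estimation of the class densities}
\label{sec:density}

This section concerns one group, so we drop the index $k$ and write $n$ for its
sample size. We assume $\alpha\ne0$ and fix a compact interval $J$ of positive
length that does not contain $\xi$.

\subsection{The two kernels}

Fix a smooth non-increasing function $\chi$, equal to $1$ on $(-\infty,0]$ and to
$0$ on $[1,\infty)$. Put $w_T(\tau)=\chi(|\tau|-T)$ and
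\[
T=\frac2\pi\log(n\log n),\qquad
(\mu,\nu,\varrho)=
\begin{cases}
(1,1,1)&\text{on the long side},\\
(\mu_{|\alpha|},\nu_{|\alpha|},\rho)&\text{on the short side}.
\end{cases}
\]
In both cases $\nu(\tau)=\varrho^{i\tau}\mu(\tau)$. Define the real-valued kernel
\[
\kappa(s)=\frac1{2\pi}\int w_T(\tau)\nu(\tau)e^{i\tau s}\,d\tau .
\]
For integrable $p$ and $z>0$, Fubini's theorem gives
\begin{equation}
\label{eq:action}
\int\kappa\bigl(y-\log(\varrho z)\bigr)p(y)\,dy
=\frac1{2\pi}\int w_T(\tau)\mu(\tau)\,\FT p(\tau)\,z^{-i\tau}\,d\tau .
\end{equation}

\begin{lemma}[\textbf{Size, concentration and correlation}]
\label{lem:kernel}
Uniformly for $|\alpha|$ in compact subsets of $(0,\infty)$:
\begin{enumerate}
\item $\|\kappa\|_2^2=T/\pi+O(1)$ on the long side, and
$\|\kappa\|_2^2=(\log T)/(2\pi^2\alpha^2)+O(1)$ on the short side;
\item $\int s^2\kappa(s)^2ds=O(1)$, $\|\kappa'\|_2\le(T+1)\|\kappa\|_2$, and
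$\|\kappa^{(j)}\|_\infty=O(T^{j+1})$;
\item for fixed $\beta\in(0,1)$ and $C>0$, uniformly in $|d|\ge T^{-\beta}/C$,
\[
\int\kappa(s)\kappa(s+d)\,ds\le(\beta+o(1))\|\kappa\|_2^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (1) and (2) follow from Plancherel's theorem and Lemma~\ref{lem:multiplier}.
In particular, $\int s^2\kappa^2=(2\pi)^{-1}\|(w_T\nu)'\|_2^2=O(1)$. The integral in
(3) equals $(2\pi)^{-1}\int w_T^2|\nu|^2\cos(\tau d)\,d\tau$. On the long side this
is $O(1+1/|d|)=o(T)$. On the short side it is
\[
\frac1{2\pi^2\alpha^2}\int_1^T\frac{\cos(\tau d)}{\tau}\,d\tau+O(1)
\le\frac{\max\{0,\log(1/|d|)\}}{2\pi^2\alpha^2}+O(1).\qedhere
\]
\end{proof}

\subsection{The density estimator}

For large $n$, put
\[
m=\bigl\lceil n(\log\log n)^{-1/2}\bigr\rceil,\qquad
\delta=n^{-1/2}(\log\log n)^{1/3}.
\]
These choices ensure that $m=o(n)$, $m^{-1/2}=o(\delta)$ and $\delta^2=o(v(x))$
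uniformly on $J$.

The first $m$ observations form a pilot sample, with empirical distribution
function $\tilde F$. Fix a dense sequence in $\mathcal T$ whose slants are non-zero.
The minimum-distance pilot $\tilde\vartheta=(\tilde\xi,\tilde\alpha,\tilde H)$ is the
first term of this sequence satisfying
\[
\|F_{\tilde\vartheta}-\tilde F\|_\infty
<\inf_{\vartheta'\in\mathcal T}\|F_{\vartheta'}-\tilde F\|_\infty+1/n .
\]
Move its location slightly towards the long side by setting
$\zeta=\tilde\xi+\delta\operatorname{sgn}\tilde\alpha$. For $x\ne\zeta$, define
\begin{equation}
\label{eq:fhat}
\hat f(x)=\frac1{(n-m)|x-\zeta|}\sum_{i>m}
\mathbf 1\{\tilde\alpha(X_i-\zeta)>0\}\;
\kappa\Bigl(\log\frac{|X_i-\zeta|}{\varrho\,|x-\zeta|}\Bigr).
\end{equation}
Here $\kappa$ and $\varrho$ are computed with slant $\tilde\alpha$. The long-side
versions are used if $\tilde\alpha(x-\zeta)>0$, and the short-side versions otherwise.

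\begin{proposition}[\textbf{Bias and variance}]
\label{prop:density}
Let the data have parameter $\vartheta_n\to\vartheta$, and let $v$ be computed at
$\vartheta$. Then $\tilde\vartheta\to\vartheta$ in probability. Let $\bar f$ be the
conditional mean of $\hat f$ given the pilot sample, and put $Z=\hat f-\bar f$. On
pilot events of probability tending to one, the following hold conditionally on the
pilot and uniformly in $x\in J$:
\begin{enumerate}
\item $\bar f(x)-f_{\vartheta_n}(x)=o(\sqrt{v(x)})$ and
$\bar f'(x)-f_{\vartheta_n}'(x)=o(1)$;
\item $\Var Z(x)=(1+o(1))v(x)$ and $\Var Z'(x)=O(T^2v(x))$;
\item for $j\le2$, $Z^{(j)}(x)$ is a sum of independent centred terms of size
$O(T^{j+1}/n)$, and $\sup_J(|Z|+|Z'|)\to0$ in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{The pilot.}
Take $\alpha>0$. We have
\[
\|F_{\tilde\vartheta}-F_{\vartheta_n}\|_\infty
\le2\|\tilde F-F_{\vartheta_n}\|_\infty+1/n=O_p(m^{-1/2}).
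\]
Proposition~\ref{prop:stability} gives consistency, and shows that
$|\tilde\xi-\xi_n|+|\tilde\alpha-\alpha_n|\le\delta$ with probability tending to one.
We work on this event. There $\eta=\zeta-\xi_n\in[0,2\delta]$, and for large $n$ the
correct kernel is used throughout $J$. Below, $f_\pm$ and $p_\eta$ refer to
$\vartheta_n$, and $z=|x-\zeta|$ stays in a fixed interval
$[z_0,z_1]\subset(0,\infty)$.

\medskip\noindent\textit{Bias.}
On $\{X_i>\zeta\}$, the variable $\log(X_i-\zeta)$ has sub-density $p_\eta$. By
\eqref{eq:action},
\[
\bar f(x)=\frac1{2\pi z}\int w_T(\tau)\mu(\tau)\,\FT p_\eta(\tau)\,z^{-i\tau}\,d\tau .
\]
By Lemma~\ref{lem:analytic}(2), replacing $w_T$ by $1$ changes this expression by
$O(T^{1/2}e^{-\pi T/4})=O(n^{-1/2})$, and its derivative by $O(Tn^{-1/2})$. On the
long side, the result of the replacement is exactly $f_+(\eta+z)=f_{\vartheta_n}(x)$.

On the short side, the result is $\sum_{j\ge1}K_{\tilde\alpha}^jg_\eta(z)$, where
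$g_\eta=f_+(\eta+\cdot)$. The operator $\mathcal D=z\,d/dz$ commutes with every
$K_\alpha$. In the supremum norm on $[z_0,\infty)$, Lemma~\ref{lem:analytic}(1) and
the bound $|\partial_\alpha\log r_\alpha|\le1/\alpha$ give, for $j\le2$,
\[
\|\mathcal D^jg_0\|\le C,\qquad
\|\mathcal D^j(g_\eta-g_0)\|\le C\delta,\qquad
\|(K_{\tilde\alpha}-K_{\alpha_n})g\|\le C\delta\|\mathcal Dg\| .
\]
Also $\|(I-K_\alpha)^{-1}\|\le2$, and
\[
\sum_{j\ge1}K_{\tilde\alpha}^j-\sum_{j\ge1}K_{\alpha_n}^j
=(I-K_{\tilde\alpha})^{-1}(K_{\tilde\alpha}-K_{\alpha_n})(I-K_{\alpha_n})^{-1}.
\]
Hence $\sum_{j\ge1}K_{\tilde\alpha}^jg_\eta$ differs from
$\sum_{j\ge1}K_{\alpha_n}^jg_0=f_-$ by $O(\delta)$, and so do their first
derivatives. Finally $z=\xi_n-x+\eta$, which causes a further error $O(\delta)$.
This proves (1).

\medskip\noindent\textit{Variance.}
The function $p_\eta$ is bounded and Lipschitz, and
$\int|s|\kappa^2=O(\|\kappa\|_2)$ by Lemma~\ref{lem:kernel}(2). Since $\bar f$ is
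bounded on $J$,
\[
(n-m)\Var Z(x)=z^{-2}p_\eta\bigl(\log(\varrho z)\bigr)\|\kappa\|_2^2+O(\|\kappa\|_2)
=(1+o(1))\frac{\varrho f_+(\varrho z)}{z}\|\kappa\|_2^2 .
\]
Lemma~\ref{lem:kernel}(1) turns this into \eqref{eq:v}. The bound on $\Var Z'$ and
the sizes of the summands follow from Lemma~\ref{lem:kernel}(2). Lastly,
$\E|Z^{(j)}(x)|=O(T^{j+1}n^{-1/2})$ and
$\sup_J(|Z|+|Z'|)\le C\int_J(|Z|+|Z'|+|Z''|)$, which completes (3).
\end{proof}

\begin{remark}[The mirror point]
For $x$ on the short side, every observation in the sum \eqref{eq:fhat} lies on
the opposite side of $\zeta$. Since $\int s^2\kappa^2$ stays bounded while
$\|\kappa\|_2\to\infty$, the leading variance comes from an arbitrarily small
neighbourhood of $\xi-\rho(x-\xi)$. This explains why \eqref{eq:v} involves the
density at that point.
\end{remark}

\subsection{Least favourable perturbations of the mixing law}

For the lower bound we show that the summand in \eqref{eq:fhat} is asymptotically a
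score of the SMSN model. Put $V=-\frac12\log U$, and let $\Pi$ be the mixing law
under which $V$ is standard Cauchy. For $c\in J$, write $z_c=|c-\xi|$,
$y_c=\log(\varrho z_c)$ and
\[
\ell_c(x)=z_c^{-1}\,\kappa\bigl(\log|x-\xi|-y_c\bigr)\,\mathbf 1\{\alpha(x-\xi)>0\},
\]
where the kernel now uses the true slant. In the next lemma,
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$.

\begin{lemma}[\textbf{Approximation by scores}]
\label{lem:scores}
Fix $\vartheta$ with $\alpha\ne0$ and $H\ge\varepsilon'\Pi$ for some
$\varepsilon'>0$. For large $n$, there are real functions $h_c$ and $\psi_c$ such
that, uniformly in $c,c'\in J$:
\begin{enumerate}
\item $\int h_c=0$ and $(1+s^2)|h_c(s)|\le\sqrt n\exp(-\frac12\sqrt{\log n})$;
adding the signed measure $h_c(s)\,ds$ to the law of $V$ adds $f\psi_c$ to $f$;
\item $\|\psi_c\|_\infty+\sup_J|(f\psi_c)'|\le(\log n)^C$;
\item $(f\psi_c)(c')=\langle\ell_{c'},\psi_c\rangle$;
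\item $\|\ell_c\|^2=(1+o(1))\,n\,v(c)$ and $\|\psi_c-\ell_c\|=o(\|\ell_c\|)$;
\item for fixed $\beta\in(0,1)$ and $C>0$, if $|c-c'|\ge(\log n)^{-\beta}/C$, then
\[
\langle\ell_c,\ell_{c'}\rangle\le(\beta+o(1))\|\ell_c\|\,\|\ell_{c'}\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Construction.}
Take $\alpha>0$. The function $p_\pm$ is the convolution of the law of $V$ with
$k_\pm(y)=2e^y\phi(e^y)\Phi(\pm\alpha e^y)$. As $H\ge\varepsilon'\Pi$,
\begin{equation}
\label{eq:cauchy}
1/p_\pm(y)\le C(1+y^2).
\end{equation}
Applying \eqref{eq:multiplier} with $U\equiv1$ gives $\FT k_-=\mu_\alpha\FT k_+$ and
\[
\FT k_+(\tau)=\{1-M_\alpha(\tau)\}\,\E|W|^{i\tau}
=\{1-M_\alpha(\tau)\}\,\frac{2^{i\tau/2}}{\sqrt\pi}\,
\Gamma\Bigl(\frac{1+i\tau}2\Bigr).
\]
Stirling's formula in a strip, Cauchy's estimates for $1/\Gamma$, and
Lemma~\ref{lem:multiplier} yield
\begin{equation}
\label{eq:stirling}
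\bigl|(1/\FT k_+)^{(j)}(\tau)\bigr|\le C(1+|\tau|)^Ce^{\pi|\tau|/4},\qquad j\le2 .
\end{equation}

Let $T'=\frac2\pi\log n-\sqrt{\log n}$ and $\tilde w=w_{T'}-w_1$. This window is
supported in $1\le|\tau|\le T'+1$, where $w_T=1$. Define $\tilde\kappa$ as $\kappa$,
with $\tilde w$ in place of $w_T$. Set
\begin{gather*}
q_+(y)=z_c^{-1}p_+(y_c)\,\tilde\kappa(y-y_c),\qquad
\FT h_c=\FT q_+/\FT k_+,\qquad q_-=h_c*k_-,\\
\psi_c(\xi\pm e^y)=q_\pm(y)/p_\pm(y).
\end{gather*}
Then $h_c*k_+=q_+$, and
\[
\FT q_+(\tau)=z_c^{-1}p_+(y_c)e^{i\tau y_c}\tilde w(\tau)\nu(-\tau),\qquad
\FT q_-=\mu_\alpha\FT q_+ .
\]

\medskip\noindent\textit{Parts (1)--(3).}
The perturbation adds $q_\pm$ to $p_\pm$, so it adds $f\psi_c$ to $f$. Also
$\int h_c=\FT h_c(0)=0$. We use the inequality
$(1+s^2)|g(s)|\le\|\FT g\|_1+\|(\FT g)''\|_1$. For $g=h_c$, estimate
\eqref{eq:stirling} bounds the right side by
\[
(\log n)^Ce^{\pi T'/4}=(\log n)^C\sqrt n\exp\bigl(-\tfrac\pi4\sqrt{\log n}\bigr),
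\]
which proves (1). The same inequality gives $(1+y^2)|q_\pm(y)|\le(\log n)^C$, and
Fourier inversion gives $|q_\pm'|\le(\log n)^C$. With \eqref{eq:cauchy}, this proves (2).

Apply \eqref{eq:action} to $p=q_+$ and $z=z_{c'}$. Since $w_T=1$ on the support of
$\FT q_+$, we obtain
$\langle\ell_{c'},\psi_c\rangle=q_\pm(\log z_{c'})/z_{c'}$, with the sign of
$c'-\xi$. This is (3).

\medskip\noindent\textit{Part (4).}
The asymptotics of $\|\ell_c\|^2$ are the variance calculation in
Proposition~\ref{prop:density}; in particular $\|\ell_c\|\asymp\|\kappa\|_2$. Since
$p_+$ is bounded,
\[
\|\psi_c-\ell_c\|^2\le C\|\tilde\kappa-\kappa\|_2^2
+C\int\tilde\kappa(y-y_c)^2\frac{\{p_+(y_c)-p_+(y)\}^2}{p_+(y)}\,dy
+\int\frac{q_-^2}{p_-}.
\]
The first term is $O(T-T')=o(T)$ on the long side and $O(1)$ on the short side. In
the second term, \eqref{eq:cauchy} and the boundedness of $p_+$ and $p_+'$ show
that the fraction is at most $C(y-y_c)^2$. That term is therefore
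$O(\int s^2\tilde\kappa^2)=O(1)$. By \eqref{eq:cauchy}, Plancherel's theorem and
Lemma~\ref{lem:multiplier}, the third term is at most
\[
C\bigl(\|\FT q_-\|_2^2+\|(\FT q_-)'\|_2^2\bigr)
\le C\int_{-T}^{T}\frac{|\nu(\tau)|^2+|\nu'(\tau)|^2}{1+|\tau|}\,d\tau .
\]
This is $O(\log T)$ on the long side and $O(1)$ on the short side. In either case
all three terms are $o(\|\kappa\|_2^2)$.

\medskip\noindent\textit{Part (5).}
We have $|\sqrt{p_+(y)}-\sqrt{p_+(y_c)}|\le C|y-y_c|$. Replacing
$\kappa(y-y_c)\sqrt{p_+(y)}$ by $\kappa(y-y_c)\sqrt{p_+(y_c)}$ thus causes an error
$O(1)$ in $L^2(dy)$. Consequently,
\[
\frac{\langle\ell_c,\ell_{c'}\rangle}{\|\ell_c\|\,\|\ell_{c'}\|}
=\frac{\int\kappa(s)\kappa(s+y_c-y_{c'})\,ds}{\|\kappa\|_2^2}+o(1).
\]
Since $|y_c-y_{c'}|\ge|c-c'|/C$, Lemma~\ref{lem:kernel}(3) applies.
\end{proof}

\section{Optimal cutoff selection under unknown mixing laws}
\label{sec:cutoff}

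We return to two groups, with $n=n_0+n_1$, and write $L=\log n$. By
\eqref{eq:sizes}, $\log n_k\asymp L$ for $k=0,1$.

\subsection{Plug-in estimation of the optimal cutoff}

Compute the pilot $\tilde\theta=(\tilde\vartheta_0,\tilde\vartheta_1)$ and the
estimators $\hat f_0,\hat f_1$ separately in the two groups. Let $\hat c_\gamma$ be
the solution in $\mathcal C$ of
\begin{equation}
\label{eq:chat}
\hat f_1(c)-\gamma\hat f_0(c)=0
\end{equation}
that is nearest to $c_\gamma(\tilde\theta)$. If there is no unique nearest solution,
set $\hat c_\gamma=c_\gamma(\tilde\theta)$. The estimated standard error is
$\hat\sigma_n(\gamma)=\sigma_n(\gamma;\tilde\theta)$, taken to be $1$ if
$\tilde\theta$ is not regular at $\gamma$.

\subsection{Asymptotic normality and simultaneous accuracy}

We allow the true parameter to vary with $n$, so that the conclusions are locally
uniform.

\begin{theorem}[\textbf{Attainable precision}]
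\label{thm:upper}
Assume \eqref{eq:sizes}, and let $\theta$ be regular on $\G$. Let the data have any
parameter sequence $\theta_n\to\theta$. Then:
\begin{enumerate}
\item for every $\gamma\in\G$,
\[
\frac{\hat c_\gamma-c_\gamma(\theta_n)}{\sigma_n(\gamma)}
\stackrel d\longrightarrow\mathcal N(0,1);
\]
\item for every $x>1$,
\[
P_{\theta_n}\Bigl(\sup_{\gamma\in\G}
\frac{|\hat c_\gamma-c_\gamma(\theta_n)|}{\sigma_n(\gamma)}
\le x\sqrt{2\log\log n}\Bigr)\to1;
\]
\item $\hat\sigma_n(\gamma)/\sigma_n(\gamma)\to1$ in probability, uniformly on $\G$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (3) follows from consistency of the pilot and \eqref{eq:sigma-cont}.

\medskip\noindent\textit{Linearisation.}
Take $J$ from Lemma~\ref{lem:regular}. By Proposition~\ref{prop:density},
$\hat f_k\to f_k$ in $C^1(J)$ in probability. With probability tending to one,
$\hat f_1/\hat f_0$ is therefore strictly increasing on $J$, and \eqref{eq:chat} has
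exactly one root in $J$ for every $\gamma\in\G$. Both this root and
$c_\gamma(\tilde\theta)$ converge to $c_\gamma(\theta)$ uniformly on $\G$, so the
root is $\hat c_\gamma$ with probability tending to one. The mean value theorem and
Proposition~\ref{prop:density}(1) give, uniformly on $\G$,
\begin{equation}
\label{eq:linear}
\frac{\hat c_\gamma-c_\gamma(\theta_n)}{\sigma_n(\gamma)}
=(1+o_p(1))Y_n(\gamma)+o_p(1),\qquad
Y_n(\gamma)=\frac{(\gamma Z_0-Z_1)(c_\gamma(\theta_n))}{s_n(\gamma)},
\end{equation}
where $Z_k=\hat f_k-\bar f_k$.

\medskip\noindent\textit{Normality.}
Condition on pilot samples in the events of Proposition~\ref{prop:density}. Then
$Y_n(\gamma)$ is a sum of independent centred variables with total variance
$1+o(1)$. Since $s_n(\gamma)\sqrt{n_k}\to\infty$, each summand is
$O(L/\sqrt{\min(n_0,n_1)})$. Lindeberg's theorem proves (1).

\medskip\noindent\textit{The maximum.}
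If $\G$ is a point, (2) follows from (1). Otherwise fix $1<x'<x$, and take a grid in
$\G$ with mesh at most $L^{-x'}$ and $O(L^{x'})$ points. Bernstein's inequality gives
\[
P\bigl(|Y_n(\gamma)|>x'\sqrt{2\log L}\bigr)\le2L^{-x'^2+o(1)}
\]
uniformly in $\gamma$. Hence $|Y_n|\le x'\sqrt{2\log L}$ on the whole grid, with
probability tending to one.

The maps $\gamma\mapsto c_\gamma(\theta_n)$ and $\gamma\mapsto\log s_n(\gamma)$ have
uniformly bounded derivatives. By Proposition~\ref{prop:density}, $Y_n'(\gamma)$ is
a sum of independent centred terms of size $o(1)$, with total variance $O(L^2)$.
Rosenthal's inequality gives $\E|Y_n'(\gamma)|^q=O(L^q)$ for each $q\ge2$. By
H\"older's inequality, the largest oscillation of $Y_n$ between adjacent grid
points is at most
\[
L^{-x'(1-1/q)}\Bigl(\int_\G|Y_n'|^q\Bigr)^{1/q}=O_p\bigl(L^{1-x'(1-1/q)}\bigr).
\]
This tends to zero when $q$ is large enough. Now \eqref{eq:linear} proves (2).
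\end{proof}

\subsection{Local minimax optimality}

For $0<\varepsilon<1$, let $\mathcal U_\varepsilon(\theta)$ consist of the parameters
with the same locations and slants as $\theta$ and with mixing laws
$(1-\varepsilon)H_k+\varepsilon Q_k$, where $Q_0,Q_1$ are arbitrary probability
measures on $(0,\infty)$.

We use three standard facts about centred Gaussian vectors $G,\tilde G$ in $\R^d$.
\begin{itemize}
\item Anderson's inequality:
$P(\|G-y\|_\infty\le x)\le P(\|G\|_\infty\le x)$ for all $y\in\R^d$ \citep{anderson}.
\item The Sudakov--Fernique inequality: if
$\E(G_i-G_j)^2\ge\E(\tilde G_i-\tilde G_j)^2$ for all $i,j$, then
$\E\max_iG_i\ge\E\max_i\tilde G_i$ \citep{adler}.
\item The variance bound $\Var(\max_iG_i)\le\max_i\Var G_i$ \citep{blm}.
\end{itemize}

\begin{theorem}[\textbf{Matching lower bounds}]
\label{thm:lower}
Assume \eqref{eq:sizes}, let $\theta$ be regular on $\G$, and fix $0<\varepsilon<1$.
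For any sequence of estimators $(\check c_\gamma)_{\gamma\in\G}$:
\begin{enumerate}
\item for every $\gamma\in\G$ and $x>0$,
\[
\limsup_{n\to\infty}\ \inf_{\theta'\in\mathcal U_\varepsilon(\theta)}
P_{\theta'}\bigl(|\check c_\gamma-c_\gamma(\theta')|\le x\,\sigma_n(\gamma)\bigr)
\le2\Phi(x)-1;
\]
\item if $\G$ has positive length, then for every $0<x<1$,
\[
\inf_{\theta'\in\mathcal U_\varepsilon(\theta)}
P_{\theta'}\Bigl(\sup_{\gamma\in\G}
\frac{|\check c_\gamma-c_\gamma(\theta')|}{\sigma_n(\gamma)}
\le x\sqrt{2\log\log n}\Bigr)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For small $\varepsilon'\le\varepsilon$, let $\theta^\circ$ be obtained from $\theta$
by replacing $H_k$ with $(1-\varepsilon')H_k+\varepsilon'\Pi$. It is regular by
Lemma~\ref{lem:regular}. In view of \eqref{eq:sigma-cont}, it suffices to prove both
statements with $\sigma_n(\gamma;\theta^\circ)$ in place of
$\sigma_n(\gamma;\theta)$, and then let $\varepsilon'\to0$. For the rest of the
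proof, $f_k$, $c_\gamma$, $J$, $s_n$ and $\sigma_n$ refer to $\theta^\circ$.

\medskip\noindent\textit{A finite-dimensional submodel.}
Apply Lemma~\ref{lem:scores} in each group. In the Hilbert space
$L^2(f_0)\oplus L^2(f_1)$, define
\[
e_\gamma=\frac1{s_n(\gamma)}
\Bigl(\frac{\gamma\,\ell_{0,c_\gamma}}{\sqrt{n_0}},\,
-\frac{\ell_{1,c_\gamma}}{\sqrt{n_1}}\Bigr),
\]
and define $u_\gamma=(u_{\gamma0},u_{\gamma1})$ in the same way with $\psi$ in place
of $\ell$. By Lemma~\ref{lem:scores}(4), uniformly on $\G$,
\begin{equation}
\label{eq:eu}
\|e_\gamma\|\to1,\qquad\|e_\gamma-u_\gamma\|\to0 .
\end{equation}
Let $\G_n\subset\G$ have $d\le L$ elements. For $t\in\R^d$, put
$At=\sum_{\gamma\in\G_n}t_\gamma u_\gamma$, and let $\mathcal B=\{t:|t|\le L^5\}$.
Consider the functions
\[
f_k\bigl\{1+n_k^{-1/2}(At)_k\bigr\},\qquad k=0,1,\quad t\in\mathcal B.
\]
By Lemma~\ref{lem:scores}(1), they arise by adding to the law of $V$ a signed
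density of total mass zero, bounded in absolute value by
\[
\frac{L^C\exp(-\frac12\sqrt{\log n_k})}{1+s^2}=\frac{o(1)}{1+s^2}.
\]
For large $n$, the Cauchy component $\varepsilon'\Pi$ dominates this perturbation.
The functions are therefore the SMSN densities of a parameter
$\theta_t\in\mathcal U_\varepsilon(\theta)$, and $\theta_t\to\theta^\circ$ uniformly
on $\mathcal B$.

Lemma~\ref{lem:scores}(3) gives the exact identity
$\varphi_\gamma(c_\gamma;\theta_t)=-s_n(\gamma)\langle e_\gamma,At\rangle$. By
Lemma~\ref{lem:scores}(2) and \eqref{eq:sizes}, the densities change by
$O(n^{-1/C})$ in $C^1(J)$. By Lemma~\ref{lem:regular}, the cutoffs change by the same
order. Since $|\langle e_\gamma,At\rangle|\le L^C$, the mean value theorem yields
\begin{equation}
\label{eq:target}
\frac{c_\gamma(\theta_t)-c_\gamma}{\sigma_n(\gamma)}
=\langle e_\gamma,At\rangle+o(1),
\end{equation}
uniformly in $t\in\mathcal B$ and $\gamma\in\G$.

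\medskip\noindent\textit{Gaussian approximation of the posterior.}
Give $t$ the prior $\mathcal N(0,L^2I)$ conditioned on $\mathcal B$. Let
$\Sigma=A^*A$ be the Gram matrix of the $u_\gamma$, and put
\[
\Delta_\gamma=\sum_{k,i}\frac{u_{\gamma k}(X_{ki})}{\sqrt{n_k}},\qquad
\hat\Sigma_{\gamma\gamma'}=\sum_{k,i}
\frac{u_{\gamma k}(X_{ki})\,u_{\gamma'k}(X_{ki})}{n_k}.
\]
The functions $u_{\gamma k}$ are bounded by $L^C$ and have mean zero under $f_k$.
Expanding the logarithm shows that the log-likelihood ratio of $\theta_t$ to
$\theta^\circ$ is $t^\top\Delta-\frac12t^\top\hat\Sigma t+o(1)$, uniformly on
$\mathcal B$. Under any $\theta_{t'}$ with $t'\in\mathcal B$, Chebyshev's inequality
gives $\|\hat\Sigma-\Sigma\|=O_p(n^{-1/C})$, uniformly in $t'$. The posterior density
is thus proportional, up to a factor $1+o_p(1)$ that is uniform on $\mathcal B$, to
the restriction to $\mathcal B$ of
\begin{equation}
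\label{eq:posterior}
\mathcal N(\Omega\Delta,\Omega),\qquad\Omega=(\Sigma+L^{-2}I)^{-1}.
\end{equation}

The restriction is negligible. Indeed, under $\theta_{t'}$ the vector $\Delta$ has
mean $\Sigma t'$ and coordinates of bounded variance. Under the prior,
$|t'|=O_p(L^{3/2})$. Since $\|\Sigma\|=O(L)$ and $\|\Omega\|\le L^2$, we have
$|\Omega\Delta|=O_p(L^{9/2})$. A $\mathcal N(0,\Omega)$ vector has norm
$O_p(L^{3/2})$. Both are $o_p(L^5)$, so the total variation distance between the
posterior and \eqref{eq:posterior} tends to zero in probability.

Let $G_\gamma=\langle e_\gamma,Ag\rangle$, where $g\sim\mathcal N(0,\Omega)$. An
infimum over parameters is at most the prior average. Applying Anderson's inequality
to \eqref{eq:posterior} and using \eqref{eq:target}, we obtain for any $x_n>0$
\begin{equation}
\label{eq:anderson}
\inf_{t\in\mathcal B}P_{\theta_t}\Bigl(\max_{\G_n}
\frac{|\check c_\gamma-c_\gamma(\theta_t)|}{\sigma_n(\gamma)}\le x_n\Bigr)
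\le P\Bigl(\max_{\G_n}|G_\gamma|\le x_n+o(1)\Bigr)+o(1).
\end{equation}

\medskip\noindent\textit{Covariance and the pointwise bound.}
The covariance of $G_\gamma$ and $G_{\gamma'}$ is
$\langle e_\gamma,A\Omega A^*e_{\gamma'}\rangle$. Completing the square shows that,
for every $e$,
\[
\langle e,(I-A\Omega A^*)e\rangle
=\min_{t\in\R^d}\bigl\{\|e-At\|^2+L^{-2}|t|^2\bigr\}\ge0 .
\]
For $e=e_\gamma$ with $\gamma\in\G_n$, the minimum is at most
$\|e_\gamma-u_\gamma\|^2+L^{-2}=o(1)$. The Cauchy--Schwarz inequality for this
non-negative form gives, uniformly on $\G_n$,
\begin{equation}
\label{eq:cov}
\E\,G_\gamma G_{\gamma'}=\langle e_\gamma,e_{\gamma'}\rangle+o(1).
\end{equation}
Taking $\G_n=\{\gamma\}$ in \eqref{eq:anderson}, and using \eqref{eq:eu}, proves (1).

\medskip\noindent\textit{The simultaneous bound.}
On the short side, correlations decay only logarithmically. We therefore compare
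$G$ with a process on a tree, a familiar device for log-correlated fields
\citep[see, e.g.,][]{bdg}.

Write $\G=[\gamma_1,\gamma_2]$, fix an integer $N\ge1$, and let $B=L^{1/(N+1)}$. Take
$\G_n$ to consist of the points
\[
\gamma(i)=\gamma_1+(\gamma_2-\gamma_1)\sum_{l=1}^Ni_lB^{-l},\qquad
i\in\{0,\dots,\lfloor B/4\rfloor\}^N .
\]
For large $n$ they lie in $\G$, and there are at most $L$ of them. If $i$ and $j$
first differ in position $l$, then
$|\gamma(i)-\gamma(j)|\ge\frac12(\gamma_2-\gamma_1)B^{-l}$. Since
$\Lambda(c_\gamma)=\gamma$ and $\Lambda$ is Lipschitz on $J$, the corresponding
cutoffs are at least $L^{-l/(N+1)}/C$ apart. Apply Lemma~\ref{lem:scores}(5) in
each group, and then the Cauchy--Schwarz inequality across the two groups. This gives
\[
\langle e_{\gamma(i)},e_{\gamma(j)}\rangle\le\frac l{N+1}+o(1).
\]
By \eqref{eq:eu} and \eqref{eq:cov}, for all large $n$,
\[
\E(G_{\gamma(i)}-G_{\gamma(j)})^2\ge\frac{2(N+1-l)}{N+2}
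=\E(\tilde G_i-\tilde G_j)^2 .
\]
Here $\tilde G_i=(N+2)^{-1/2}\sum_{l=1}^Ng_{i_1\dots i_l}$, and the variables
$g_{i_1\dots i_l}$ are independent standard normals.

Choose $i_1,i_2,\dots,i_N$ successively, each time maximising the newly added
variable. Each maximum has mean $(1+o(1))\sqrt{2\log B}$. The Sudakov--Fernique
inequality therefore gives
\[
\E\max_{\G_n}G_\gamma\ge\E\max_i\tilde G_i
\ge(1+o(1))\frac{N}{\sqrt{(N+1)(N+2)}}\sqrt{2\log L}.
\]
Take $N$ so large that the fraction exceeds $x$. The variance of
$\max_{\G_n}G_\gamma$ is bounded, so the right side of \eqref{eq:anderson} tends to
zero for $x_n=x\sqrt{2\log L}$. This proves (2).
\end{proof}

\subsection{Confidence intervals and study design}

\begin{corollary}[\textbf{Exact local minimax precision}]
\label{cor:exact}
Assume \eqref{eq:sizes}, and let $\theta$ be regular at $\gamma$. For every $x>0$,
\[
\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\ \sup_{\check c}\
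\inf_{\theta'\in\mathcal U_\varepsilon(\theta)}
P_{\theta'}\bigl(|\check c-c_\gamma(\theta')|\le x\,\sigma_n(\gamma)\bigr)
=2\Phi(x)-1,
\]
and the same holds with $\limsup$. The interval
$\hat c_\gamma\pm x\hat\sigma_n(\gamma)$ has limiting coverage $2\Phi(x)-1$ along
every sequence $\theta_n\to\theta$. In contrast, for fixed $C$ and $\varepsilon$, the
worst-case coverage over $\mathcal U_\varepsilon(\theta)$ of any interval
$\check c\pm C/\sqrt{\min(n_0,n_1)}$ tends to zero.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower}(1) bounds both limits above by $2\Phi(x)-1$. If
$\varepsilon_n\to0$ and $\theta_n\in\mathcal U_{\varepsilon_n}(\theta)$, then
$\theta_n\to\theta$. Theorem~\ref{thm:upper}(1) and a diagonal argument give the
reverse inequality. The coverage of the first interval follows from
Theorem~\ref{thm:upper}(1) and (3). For the last assertion, note that
$\sigma_n(\gamma)\sqrt{\min(n_0,n_1)}\to\infty$ and let $x\downarrow0$ in
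Theorem~\ref{thm:lower}(1).
\end{proof}

\begin{remark}[Uncertain costs and prevalences]
If $\theta$ is regular on $\G$ and $x>1$, the band
$\hat c_\gamma\pm x\sqrt{2\log\log n}\,\hat\sigma_n(\gamma)$ covers all the cutoffs
with probability tending to one. The ratio $\gamma\in\G$ may therefore be chosen
after the data have been seen. When $\G$ has positive length,
Theorem~\ref{thm:lower}(2) shows that no choice of centre makes a band with $x<1$
locally uniformly valid.
\end{remark}

\begin{remark}[Interpretation of the variance and allocation of subjects]
The denominator in \eqref{eq:sigma} is, up to the normalisation of the risk, the
slope diagnostic of \citet{depaula}. The slope affects the constant, whereas the
signs of $\alpha_k(c_\gamma-\xi_k)$ determine the rate.

For example, suppose that both slants are positive and $\xi_0<c_\gamma<\xi_1$, as
in five of their six simulation scenarios. The cutoff is then on the long side of
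group $0$ and the short side of group $1$. With equal sample sizes, the diseased
group contributes a vanishing share of $\sigma_n^2$. For a given total $n$, formula
\eqref{eq:sigma} is minimised when $n_1/n_0\asymp\sqrt{\log\log n/\log n}$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

At every regular parameter of the full SMSN model, we have determined the
first-order local minimax precision of the optimal cutoff, both for one
cost--prevalence ratio and for an interval of ratios. The root-$n$ precision of a
skew-normal or skew-$t$ analysis cannot hold uniformly over any contamination
neighbourhood of the mixing laws. Nevertheless, leaving those laws entirely
unspecified increases the order of a group's variance by only $\log n$ on its long
side and $\log\log n$ on its short side. The difference comes from the reflection
identity, which recovers the short side from the long side with a gain of half a
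derivative.

\subsection*{Limitations and extensions}

The theorems exclude zero slant, a cutoff equal to a location parameter, and
multiple, boundary or degenerate minimisers. The constants in \eqref{eq:v} are not
uniformly bounded as the first two cases are approached, and we have not studied
those transitions. The target is the best single threshold. Without a monotone
likelihood ratio, a rule with several thresholds may have smaller risk.

The results are first-order asymptotic statements. Because $\log\log n$ grows very
slowly, the error from estimating $\xi$ and $\alpha$, and other lower-order terms,
may dominate the short-side variance at realistic sample sizes. The sample split
and the minimum-distance pilot were chosen to make the proofs transparent, and we
make no claim about their finite-sample performance. Second-order variance
corrections and an efficient implementation are natural next steps.

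\end{document}
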